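\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\REs}{\text{RE}_{\text{s}}(T)}
\newcommand{\REd}{\text{RE}_{\text{d}}(T)}
\allowdisplaybreaks
\begin{document}

\title{The Update Complexity of Constrained OCO with Periodic Updates and Aggregated Feedback}
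\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many systems face losses that change at every time slot, but can receive feedback and revise their decisions only occasionally. We ask how many update periods such a system needs for online convex optimization (OCO) with long-term constraints. Under a fixed schedule, logarithmic regret over $T$ slots requires nearly $T$ periods. We show that under a randomized schedule the answer is $\Theta(\kappa\log^3T)$, for smooth and strongly convex losses with effective condition number $\kappa$. Our algorithm, Randomized Staircase Extrapolation (RSE), draws its schedule in advance and receives one aggregated gradient per period. Its expected regret is $\cO(\log T)$ on every loss sequence. Its accumulated constraint violation is never positive, on any sample path, provided the constraints are smooth and strictly feasible and leave room inside the short-term feasible set. The bounds do not depend on the dimension, on the number of constraints, or on which constraints are active. Conversely, $\Omega(\kappa\log^3T)$ updates are needed even for regret $T^{0.99}$, and even if every loss function is revealed immediately. Without strong convexity, the minimax dynamic regret with $I$ periods and path length $\Pi$ is $\Theta(\sqrt{T(1+\Pi)}+(1+\Pi)T\log^2T/I)$ over a polynomial range of $I$. The long-term form of the constraints is essential: if they are imposed at every slot, logarithmic regret again requires nearly $T$ updates.
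\end{abstract}

\begin{IEEEkeywords}
Online convex optimization, long-term constraint, periodic updates, gradient aggregation, minimax regret.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} online convex optimization (OCO), a decision maker commits to a decision at each time slot before seeing the convex loss function of that slot. Online gradient descent has $\cO(\sqrt T)$ regret over $T$ slots \cite{Zinkevich}, and $\cO(\log T)$ regret for strongly convex losses \cite{HAK}. It needs a feedback message and a new decision at every slot. In a cellular network or a distributed computing system, these are often the expensive operations.

Wang, Dong, Liang, and Boudreau \cite{Wang} therefore introduced constrained OCO with \emph{periodic updates}. The decision is held for a period of several slots, the gradients of the period are aggregated, and some constraints, such as an average power budget, need to hold only in the long term. Their rates treat the longest period as a constant, so the number of updates is still proportional to $T$. Their bounds also deteriorate when the period lengths vary. This leaves open the question behind the model: \emph{how few update periods suffice to perform as well as per-slot updates?}

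The existing results suggest that the answer is polynomial in $T$. Any fixed schedule of $I$ periods incurs $\Omega(T/I)$ regret for strongly convex losses. Randomized algorithms that choose their own switching times improve this to $\tilde\cO(n^2T/I^2)$ in dimension $n$ \cite{SK,AKST1}. They still make about $n\sqrt T$ switches to reach polylogarithmic regret, and they observe the loss function at every slot.

We show that the answer is $\Theta(\log^3T)$, and that it is reached by varying the period lengths on purpose. Our contributions are the following.

\begin{itemize}
\item We propose Randomized Staircase Extrapolation (RSE). Its period lengths descend through all dyadic scales at a random phase, and its decisions extrapolate a gradient-based iterate. For smooth and strongly convex losses, RSE has $\cO(\log T)$ expected regret with $\cO(\kappa\log^3T)$ periods, where $\kappa$ is the condition number defined below (\ref{eq:Lambda}). Its entire feedback consists of one vector per period. The long-term constraints hold at all times on every sample path.

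\item We prove a matching $\Omega(\kappa\log^3T)$ lower bound. It applies even to algorithms that see every loss function at once, choose their update times adaptively, and ignore the long-term constraints. For fixed $\kappa$, the minimax regret with $I$ periods is $T\exp(-\Theta(I^{1/3}))$ until it becomes logarithmic.

\item For smooth convex losses, we determine the minimax dynamic regret, including its logarithmic factor. In particular, $\Theta(\sqrt T\log^2T)$ periods are necessary and sufficient for $\cO(\sqrt T)$ static regret.

\item We show that long-term constraints are exponentially cheaper than per-slot constraints. For one family of constraints, logarithmic regret takes $\cO(\log^3T)$ updates if every running sum must be nonpositive, and $\Omega(T/\log T)$ updates if every term must be.
\end{itemize}

The regret guarantees are in expectation over the schedule, for loss sequences that do not react to it. Section~\ref{sec:necessary} shows that both qualifications are unavoidable. Minimax statements refer to the worst case over the dimension.

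\textit{Organization:} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:alg} describes and analyzes RSE. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:mimo} applies RSE to precoding, and Section~\ref{sec:concl} concludes.

\textit{Notations:} The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathcal B$, and $\mathcal P_{\cX}$ is the projection onto $\cX$. Coordinate vectors are written $\be_j$. The constants $c_0,c_1,\dots$ and those hidden in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute in all formal statements, unless a subscript shows a dependence. A tilde hides logarithmic factors.

\section{Related Work}\label{sec:related}

Table~\ref{tab:comp} compares our results with the closest published ones.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Number of Updates Needed to Reach (Nearly) the Regret of Per-Slot Updates, for Smooth Losses}
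\label{tab:comp}
\centering
\small
\begin{tabular}{|c|c|c|c|c|}\hline
Reference&Feedback&Constraints&Strongly convex&Convex\\\hline\hline
Fixed schedule, as in \cite{Wang,QW}&Per period&Either&$\tilde\Omega(T)$&$\tilde\Omega(T)$\\\hline
\cite{SK,AKST1}&Per slot&Per-slot&$\tilde\cO(n\sqrt T)$&$\cO(n\sqrt T)$\\\hline
\cite{AKST2}&Per slot&Per-slot&--&$\tilde\cO(\sqrt{nT})$\\\hline
RSE and Section~\ref{sec:lower}&Per period&Long-term&$\Theta(\log^3T)$&$\Theta(\sqrt T\log^2T)$\\\hline
\end{tabular}
\end{table}

\subsection{OCO with Long-Term Constraints}

Mahdavi, Jin, and Yang \cite{MJY} relaxed constraints to long-term ones in order to avoid projections. Later algorithms combine $\cO(\sqrt T)$ regret with bounded violation \cite{YN} or no violation \cite{HA}. These algorithms update at every slot. The periodic model is due to \cite{Wang}. We allow projections, and use the long-term relaxation to save updates and feedback.

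\subsection{Batched and Lazy OCO}

For an imposed schedule with period lengths $T_i$, Qiao and Wu \cite{QW} show that the minimax regret for convex losses is of order $(\sum_iT_i^2)^{1/2}$. Against an adaptive adversary, $I$ switches give regret $\Theta(T/\sqrt I)$ for convex losses \cite{CYLK} and $\tilde\Theta(T/I)$ for strongly convex losses \cite{SK}. Long batches are known to be harmless when the losses are smooth and i.i.d. \cite{Dekel}.

Against a loss sequence fixed in advance, lazy algorithms couple the distributions of consecutive decisions \cite{KV,AHM}. The best published regret bounds are $\tilde\cO(\sqrt T+\sqrt nT/I)$ for convex losses \cite{AKST2} and $\tilde\cO(n^2T/I^2)$ for smooth and strongly convex losses \cite{SK,AKST1}. Sherman and Koren \cite{SK} also prove lower bounds of $\Omega(T/I)$ in the first case and, for a restricted family of algorithms, $\Omega(T/I^2)$ in the second. Dynamic regret with a fixed cost per switch is studied in \cite{MI}. All of these works keep each decision inside the benchmark set.

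\subsection{Multiscale Arguments}

Our accounting across dyadic scales was suggested by the variance inequalities for stationary sequences of Maxwell and Woodroofe \cite{MW} and Peligrad and Utev \cite{PU}. Our hard instances use moving averages with harmonic coefficients, a classical borderline case of long memory. Random time scales were used to predict arbitrary sequences by Drucker \cite{Drucker} and by Qiao and Valiant \cite{QV}. Following the leader of quadratic lower models goes back to \cite{HAK}. Our proofs do not rely on results from these works.

\section{Constrained OCO with Periodic Updates and Aggregated Feedback}\label{sec:problem}

\subsection{OCO Problem Formulation}

There are $T\ge2$ slots $t=0,\dots,T-1$, with an arbitrary fixed sequence of convex losses $f_t$. Every decision $\bx_t$ must lie in a compact convex set $\cX_0\subset\mathbb R^n$, which represents the short-term constraints. Known convex functions $g^c$, $c\in\mathcal C$, define the long-term constraints $\sum_tg^c(\bx_t)\le0$. Let
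\[
\cX\triangleq\{\bx\in\cX_0:g^c(\bx)\le0,\ \forall c\in\mathcal C\}.
\]

The horizon is divided into $I$ update periods. At the start of a period, the decision maker fixes its length, one decision for all of its slots, and one query point $\bq\in\cX_0$. At the end of the period, it receives the single vector $\sum_t\nabla f_t(\bq)$, summed over the slots of the period. It learns nothing else. As in \cite{Wang}, gradients may be evaluated at a point other than the decision. Unlike in \cite{Wang}, the decision maker chooses the schedule and may randomize it.

\subsection{Performance Metric}

We count the loss of every slot. The static and dynamic regrets are
\[
\REs\triangleq\sum_tf_t(\bx_t)-\min_{\bw\in\cX}\sum_tf_t(\bw),\qquad
\REd\triangleq\sum_tf_t(\bx_t)-\min_{\{\bw_t\}}\sum_tf_t(\bw_t).
\]
The second minimum is over sequences in $\cX$ whose path length $\sum_t\|\bw_{t+1}-\bw_t\|$ is at most a given $\Pi\ge0$. The constraint violation up to time $t$ is $\text{VO}^c(t)\triangleq\sum_{t'<t}g^c(\bx_{t'})$.

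\subsection{Assumptions}

\begin{assumption}\label{as:f}
On $\cX_0$, every $f_t$ is $\mu$-strongly convex for some $\mu\ge0$, its gradient is $L$-Lipschitz, and $\|\nabla f_t\|\le D$.
\end{assumption}

\begin{assumption}\label{as:g}
On $\cX_0$, every $g^c$ is $\beta$-Lipschitz and has an $L_g$-Lipschitz gradient. A point $\bx'\in\cX_0$ is known with $g^c(\bx')\le-\epsilon<0$ for all $c$.
\end{assumption}

\begin{assumption}\label{as:X}
The set $\cX_0$ has diameter $R$, and $\cX+r\mathcal B\subseteq\cX_0$ for some $r>0$.
\end{assumption}

The conditions added to those of \cite{Wang} are the smoothness of $g^c$ and the margin $r$. Both hold in the application of \cite{Wang} (Section~\ref{sec:mimo}), and neither can be dropped (Section~\ref{sec:necessary}). The benchmark may lie anywhere in $\cX$, including its corners. We define the effective smoothness
\begin{align}
\Lambda\triangleq L+D\Big(\frac1r+\frac{\beta+L_gR}{\epsilon}\Big)\label{eq:Lambda}
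\end{align}
and, if $\mu>0$, the condition number $\kappa\triangleq\Lambda/\mu$. Assumption~\ref{as:f} implies $\mu\le L$ and $\mu R\le2D$.

\section{The Randomized Staircase Extrapolation (RSE) Algorithm}\label{sec:alg}

Holding a decision is costly when a per-slot algorithm would have moved persistently in one direction. In that situation, extrapolating the recent movement is profitable. RSE arranges its periods so that, in expectation, the profit at each time scale pays for the cost at the next longer scale.

\subsection{RSE Algorithm Description}

RSE has one integer parameter $1\le W<T$. Let
\begin{align}
K\triangleq\lceil\log_2T\rceil,\qquad h\triangleq\frac{c_0}{\Lambda K},\qquad\alpha\triangleq\frac Wh,\label{eq:par}
\end{align}
where $c_0\le1/18$ is fixed in the proof of Theorem~\ref{thm:regret}. We describe RSE in continuous time, with slot $t$ occupying $[t,t+1)$. A real time subscript, as in $f_\sigma$, refers to the slot $\lfloor\sigma\rfloor$. Theorem~\ref{thm:periods} shows that the result is an algorithm in the model of Section~\ref{sec:problem}.

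\subsubsection{Virtual clock}
For $s\in[W,T]$, define the inverse step size and the virtual time by
\[
a(s)\triangleq\alpha+\mu(s-W),\qquad u(s)\triangleq\int_W^s\frac{d\sigma}{a(\sigma)}.
\]
Let $\phi$ be the inverse of $u$, extended by $\phi(v)=W$ for $v<0$ and $\phi(v)=T$ for $v>u(T)$. Let $A(v)\triangleq a(\phi(v))$. On $[0,u(T)]$, we have $\phi'(v)=A(v)=\alpha e^{\mu v}$. Since $\mu h\le c_0$,
\begin{align}
A(v)\le A(v')\le2A(v)\quad\text{whenever }v\le v'\le v+4h.\label{eq:A}
\end{align}
Each slot has virtual length at most $1/\alpha\le h$.

\subsubsection{Query points and the leader}
For $j\ge0$, \emph{frame} $j$ runs from $\tau_j\triangleq\phi(jh)$ to $\tau_{j+1}$. Draw $\xi_j$ uniformly from $[(j-1)h,jh)$, independently over $j$. We define a \emph{leader} $\bz(s)\in\cX$, with $\bz(s)=\bx'$ for $s\le W$, and its delayed version $\bp(s)\triangleq\bz(s-1)$. A slot $t$ with $\tau_j\le t<\tau_{j+1}$ uses the query point and the model
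\begin{align}
\bq_t\triangleq\bp(\phi(\xi_j)),\qquad
\hat f_t(\bx)\triangleq f_t(\bq_t)+[\nabla f_t(\bq_t)]^T(\bx-\bq_t)+\frac\mu2\|\bx-\bq_t\|^2.\label{eq:q}
\end{align}
On $\cX_0$, the model is $3D$-Lipschitz and satisfies
\begin{align}
\hat f_t(\bx)\le f_t(\bx)\le\hat f_t(\bx)+\frac L2\|\bx-\bq_t\|^2.\label{eq:model}
\end{align}
For $s\in[\tau_j,\tau_{j+1}]$, the leader $\bz(s)$ minimizes over $\cX$ the function
\[
\Psi_s(\bx)\triangleq\frac{a(\tau_j)}2\|\bx-\bz(\tau_j)\|^2+\int_{\tau_j}^s\hat f_\sigma(\bx)\,d\sigma.
\]
This function has Hessian $a(s)\mathbf I$, so
\begin{align}
\bz(s)=\mathcal P_{\cX}\left\{\frac1{a(s)}\Big(a(\tau_j)\bz(\tau_j)+\int_{\tau_j}^s\big[\mu\bq_\sigma-\nabla f_\sigma(\bq_\sigma)\big]d\sigma\Big)\right\}.\label{eq:z}
\end{align}
The recursion is well defined, because $\bq_t$ uses $\bz$ only at a time not later than $t-1$.

\subsubsection{The staircase}
A \emph{segment of level} $k\in\{0,\dots,K\}$ is a virtual interval of length $2^{-k}h$. A \emph{staircase} consists of $m_0$ segments of level $0$, followed by $m_1$ segments of level $1$, and so on up to level $K$, where
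\begin{align}
m_0=K,\qquad m_{k+1}=\big\lceil(1+2^{1-k}+1/K)\,m_k\big\rceil+3.\label{eq:m}
\end{align}
The product of the $K$ factors in (\ref{eq:m}) is at most $e^5$, so $m_k\le5e^5K\le750K$. Hence the virtual length $S$ of a staircase satisfies $Kh\le S\le1500Kh$.

Draw $U$ uniformly from $[0,S)$, independently of $\{\xi_j\}$, and tile $\mathbb R$ with staircases starting at the points of $U+S\mathbb Z$. Note that \emph{the leader does not depend on $U$}. Number the segments $[v_i,v_{i+1})$, $i\in\mathbb Z$, so that $v_0\le0<v_1$. Put
\[
s_i\triangleq\phi(v_i),\qquad d_i\triangleq s_{i+1}-s_i,\qquad\bp_i\triangleq\bp(s_i).
\]
Segment $i$ has weight $\theta_i=0$ if its level is $0$, and $\theta_i=2^{k-2}$ if its level is $k\ge1$.

\subsubsection{Decisions}
With $\rho_i\triangleq\theta_i\|\bp_i-\bp_{i-1}\|$, define
\begin{align}
\tilde\by_i\triangleq\bp_i+\theta_i(\bp_i-\bp_{i-1}),\qquad
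\omega_i\triangleq\frac{3L_g\rho_i^2}\epsilon,\qquad
\by_i\triangleq(1-\omega_i)\tilde\by_i+\omega_i\bx'.\label{eq:y}
\end{align}
Let $\by(s)=\by_i$ on $[s_i,s_{i+1})$ and $\by(s)=\bx'$ for $s<W$. The decision in slot $t$ is
\begin{align}
\bx_t\triangleq\int_t^{t+1}\by(s)\,ds.\label{eq:x}
\end{align}
We call $s_i$, $\tau_j$, and $\phi(\xi_j)$ the \emph{event times}. The leader has to be evaluated only at these times or one unit earlier. Algorithm~\ref{alg} summarizes RSE.

\begin{algorithm}[t]
\caption{The RSE Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Set $K,h,\alpha$ by (\ref{eq:par}). Draw $U$ and $\{\xi_j\}$.
\STATE For each event time $s<T$, place period boundaries at $\lfloor s\rfloor-1$, $\lfloor s\rfloor$, and $\lfloor s\rfloor+1$.
\FOR{each period, with first slot $t$}
\STATE Compute the required values of the leader by (\ref{eq:z}).
\STATE Hold the decision (\ref{eq:x}) and the query point in (\ref{eq:q}). If $t<W$, both are $\bx'$.
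\STATE Receive the aggregated gradient when the period ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret and Constraint Violation Bounds of RSE}

We use the following inequality for both the losses and the constraints. Suppose $F$ has an $L_F$-Lipschitz gradient on $\cX_0$, and $\tilde\by_i\in\cX_0$. Then
\begin{align}
F(\tilde\by_i)\le(1+\theta_i)F(\bp_i)-\theta_iF(\bp_{i-1})+\tfrac32L_F\rho_i^2.\label{eq:extra}
\end{align}
Indeed, $F-\frac{L_F}2\|\cdot\|^2$ is concave and $\bp_i=(\tilde\by_i+\theta_i\bp_{i-1})/(1+\theta_i)$. This gives the inequality with last term $\frac{L_F}2\theta_i(1+\theta_i)\|\bp_i-\bp_{i-1}\|^2$, and $\theta_i(1+\theta_i)\le3\theta_i^2$.

\subsubsection{Bounding the Static and Dynamic Regrets}

We begin with three properties of the leader.

\begin{lemma}\label{lm:leader}
For $W\le s\le e\le T$, every frame $j$, and every $\bw\in\cX$,
\begin{align}
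&\|\bz(e)-\bz(s)\|\le3D\,(u(e)-u(s)),\label{eq:speed}\\
&\int_s^e\big[\hat f_\sigma(\bz(s))-\hat f_\sigma(\bz(\sigma))\big]d\sigma\ge\frac{a(e)}2\|\bz(e)-\bz(s)\|^2,\label{eq:freeze}\\
&\int_{\tau_j}^{\tau_{j+1}}\big[\hat f_\sigma(\bz(\sigma))-\hat f_\sigma(\bw)\big]d\sigma\le\frac{a(\tau_j)}2\|\bw-\bz(\tau_j)\|^2-\frac{a(\tau_{j+1})}2\|\bw-\bz(\tau_{j+1})\|^2.\label{eq:btl}
\end{align}
\end{lemma}
\textit{Proof:} First let $s\le e$ lie in one frame. Put $V(s)\triangleq\Psi_s(\bz(s))$ and $\Phi_s\triangleq\Psi_s-V(s)$. By strong convexity,
\begin{align}
\Phi_s(\bw)\ge\frac{a(s)}2\|\bw-\bz(s)\|^2,\quad\forall\bw\in\cX.\label{eq:Phi}
\end{align}
Therefore
\begin{align*}
\frac{a(s)+a(e)}2\|\bz(e)-\bz(s)\|^2&\le\Phi_s(\bz(e))+\Phi_e(\bz(s))\\
&=\int_s^e\big[\hat f_\sigma(\bz(s))-\hat f_\sigma(\bz(e))\big]d\sigma\le3D(e-s)\|\bz(e)-\bz(s)\|.
\end{align*}
Since $1/a$ is convex, $2(e-s)/(a(s)+a(e))\le u(e)-u(s)$. This proves (\ref{eq:speed}) within a frame, and the triangle inequality extends it across frames.

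By optimality, $\int_s^e\hat f_\sigma(\bz(e))d\sigma\le V(e)-V(s)\le\int_s^e\hat f_\sigma(\bz(s))d\sigma$. Applying this on finer and finer partitions, and using (\ref{eq:speed}), gives $V(e)-V(s)=\int_s^e\hat f_\sigma(\bz(\sigma))d\sigma$. Thus, within a frame,
\begin{align}
\int_s^e\big[\hat f_\sigma(\bw)-\hat f_\sigma(\bz(\sigma))\big]d\sigma=\Phi_e(\bw)-\Phi_s(\bw).\label{eq:Phi2}
\end{align}
At the start of a frame, (\ref{eq:Phi}) is an equality. So (\ref{eq:Phi}) and (\ref{eq:Phi2}) give (\ref{eq:btl}). For the same reason, $\Phi(\bw)$ cannot increase when a new frame starts. Hence (\ref{eq:Phi2}) holds with ``$\ge$'' across frames. Taking $\bw=\bz(s)$, for which $\Phi_s(\bw)=0$, gives (\ref{eq:freeze}).\hfill$\blacksquare$

The next lemma shows that the extrapolation is small. Let $M_i\triangleq\theta_id_i$.

\begin{lemma}\label{lm:size}
For all $i$, we have $\rho_i\le\min\{r,\epsilon/(2\beta)\}$, $\omega_i\le\frac12$, and $M_i\le\frac h2a(s_i)$. In particular, $\tilde\by_i$, $\by_i$, and $\bx_t$ lie in $\cX_0$.
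\end{lemma}
\textit{Proof:} Level $0$ is trivial, so let segment $i$ have level $k\ge1$. By (\ref{eq:A}) and (\ref{eq:speed}), the speed of $\bp$ at time $s$ is at most $6D/a(s)$. Segment $i-1$ has virtual length at most $2^{1-k}h$. Hence $\rho_i\le2^{k-2}\cdot6D\cdot2^{1-k}h=3Dh$. By (\ref{eq:Lambda}) and (\ref{eq:par}), this is at most $3c_0\min\{r,\epsilon/\beta\}$. Using $\rho_i\le R$ once, we get $\omega_i\le9L_gRDh/\epsilon\le9c_0\le\frac12$. Finally, $d_i\le2^{-k}h\cdot2a(s_i)$ by (\ref{eq:A}).\hfill$\blacksquare$

We define the \emph{holding cost} of an interval $[s,e]\subseteq[W,T]$ as
\begin{align}
\Gamma(s,e)\triangleq\int_s^e\Big[\hat f_\sigma(\bp(s))-\hat f_\sigma(\bz(\sigma))+\frac{90D^2}{a(\sigma)}\Big]d\sigma.\label{eq:Gamma}
\end{align}

\begin{lemma}\label{lm:Gamma}
If $u(e)-u(s)\le2h$, then $\Gamma(s,e)\ge\frac{a(e)}4\|\bp(e)-\bp(s)\|^2$. If $e-s\le1$, then $\Gamma(s,e)\le126D^2(u(e)-u(s))$.
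\end{lemma}
\textit{Proof:} In both cases, by (\ref{eq:A}) and (\ref{eq:speed}), the speed of $\bz$ on $[s-1,e]$ is at most $\nu\triangleq6D/a(e)$. Hence $\hat f_\sigma(\bp(s))\ge\hat f_\sigma(\bz(s))-3D\nu$. Moreover,
\[
\|\bp(e)-\bp(s)\|^2\le2\|\bz(e)-\bz(s)\|^2+8\nu^2(e-s).
\]
For $e-s\ge1$, this follows from $\|\bp(e)-\bp(s)\|\le\|\bz(e)-\bz(s)\|+2\nu$. For $e-s<1$, it follows from $\|\bp(e)-\bp(s)\|\le\nu(e-s)$. With (\ref{eq:freeze}), we obtain
\[
\int_s^e\big[\hat f_\sigma(\bp(s))-\hat f_\sigma(\bz(\sigma))\big]d\sigma\ge\frac{a(e)}4\|\bp(e)-\bp(s)\|^2-\big(2a(e)\nu^2+3D\nu\big)(e-s).
\]
The last coefficient equals $90D^2/a(e)$, which proves the first claim. If $e-s\le1$, then $\|\bp(s)-\bz(\sigma)\|\le2\nu$, so the integrand in (\ref{eq:Gamma}) is at most $126D^2/a(\sigma)$.\hfill$\blacksquare$

For $0\le l\le2h$, define the following nonnegative quantities, none of which depends on $U$:
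\[
\gamma(l)\triangleq\int_{\mathbb R}\Gamma(\phi(v),\phi(v+l))\,dv,\qquad\gamma_k\triangleq\gamma(2^{-k}h),\qquad\Sigma\triangleq\sum_{k=0}^{K-1}2^k\gamma_k.
\]
Since $h\,a(T)=W+\mu h(T-W)\le2^K$, a virtual interval of length at most $2^{-K}h$ lasts at most one unit of time. Lemma~\ref{lm:Gamma} therefore gives
\begin{align}
\gamma(l)\le126D^2\,l\,u(T)\quad\text{for }l\le2^{-K}h.\label{eq:bottom}
\end{align}
The excess loss on segment $i$ will be bounded by
\[
Y_i\triangleq(1+\theta_i)\,\Gamma(s_i,s_{i+1})+\Big(1+\frac1K\Big)\theta_i\,\Gamma(s_{i-1},s_i)-\theta_i\,\Gamma(s_{i-1},s_{i+1}).
\]
The next lemma is the reason for the staircase.

\begin{lemma}\label{lm:stair}
Taking the expectation over $U$ alone,
\[
\E_U\sum_{i\in\mathbb Z}Y_i\le-\frac{\Sigma}{3000Kh}+\cO(D^2u(T)).
\]
\end{lemma}
\textit{Proof:} The left endpoints of the segments at one position of the staircase form a uniformly shifted copy of $S\mathbb Z$. Hence a term $\Gamma$ at that position, over an interval of virtual length $l$, contributes $\gamma(l)/S$ to the expected sum.

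If segments $i-1$ and $i$ have different levels, we drop the last term of $Y_i$, which is nonpositive by Lemma~\ref{lm:Gamma}. If both have level $k+1$, their union has virtual length $2^{-k}h$. Each staircase has $m_{k+1}-1$ such pairs, with weight $2^{k-1}$. Thus $\E_U\sum_iY_i\le\frac1S\sum_{k=0}^Kb_k\gamma_k$, with the following coefficients.

For $1\le k<K$, the successors of the level-$k$ segments have total weight $(m_k+1)2^{k-2}$. By (\ref{eq:m}),
\[
b_k=2^{k-2}\Big[(1+2^{2-k})m_k+\Big(1+\frac1K\Big)(m_k+1)-2(m_{k+1}-1)\Big]\le-2^{k-1}.
\]
For $k=0$, we have $m_1\ge3m_0+3$, so
\[
b_0=m_0+\frac12\Big(1+\frac1K\Big)-\frac12(m_1-1)\le-\frac12.
\]
Finally, $b_K\le5\cdot2^{K-2}m_K$, so $b_K\gamma_K=\cO(KhD^2u(T))$ by (\ref{eq:bottom}). The claim follows from $Kh\le S\le1500Kh$.\hfill$\blacksquare$

The negative term in Lemma~\ref{lm:stair} pays for evaluating the gradients at stale query points.

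\begin{lemma}\label{lm:query}
Let $\mathcal E\triangleq\sum_i\int_{s_i}^{s_{i+1}}\|\bp_i-\bq_\sigma\|^2d\sigma$. Then $\E\,\mathcal E\le c_1\big(\E\,\Sigma+D^2h\,u(T)\big)$, where $c_1$ does not depend on $c_0$.
\end{lemma}
\textit{Proof:} Let $\bP(v)\triangleq\bp(\phi(v))$, and define
\[
\psi(l)^2\triangleq\int_{\mathbb R}A(v)\|\bP(v+l)-\bP(v)\|^2dv,\qquad\bar\psi\triangleq\sup_{0\le l\le3h}\psi(l).
\]
Since $A$ is nondecreasing, Minkowski's inequality gives $\psi(l+l')\le\psi(l)+\psi(l')$. By Lemma~\ref{lm:Gamma}, $\psi(l)^2\le4\gamma(l)$ for $l\le h$. Every $l\le3h$ is a sum of at most three copies of $h$, at most one copy of $2^{-k}h$ for each $1\le k<K$, and two numbers not exceeding $2^{-K}h$. By the Cauchy--Schwarz inequality, $\sum_{k<K}\sqrt{\gamma_k}\le\sqrt{2\Sigma}$. Together with (\ref{eq:bottom}), this yields
\begin{align}
\bar\psi^2=\cO\big(\Sigma+D^2h\,u(T)\big).\label{eq:psi}
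\end{align}

We have $\mathcal E\le2\mathcal E_1+2\mathcal E_2$, where
\[
\mathcal E_1\triangleq\sum_i\int_{s_i}^{s_{i+1}}\|\bp_i-\bp(\sigma)\|^2d\sigma,\qquad\mathcal E_2\triangleq\int_W^T\|\bp(\sigma)-\bq_\sigma\|^2d\sigma.
\]
Let $l_v\in[0,h]$ be the distance from $v$ back to the start of its segment. It depends only on $U$, and its law does not depend on $v$. Substituting $\sigma=\phi(v)$ and using (\ref{eq:A}),
\[
\E_U\,\mathcal E_1=\E_U\int_0^{u(T)}A(v)\|\bP(v)-\bP(v-l_v)\|^2dv\le2\bar\psi^2.
\]

A slot that starts in frame $j$ lies in the virtual interval $[jh,(j+2)h)$. Hence
\begin{align}
\mathcal E_2\le\sum_{j\ge0}\int_{jh}^{(j+2)h}A(v)\|\bP(v)-\bP(\xi_j)\|^2dv.\label{eq:E2}
\end{align}
Define
\[
Q_j\triangleq\frac1h\iint_{(j-1)h\le v'<v<(j+2)h}A(v')\|\bP(v)-\bP(v')\|^2dv'dv.
\]
In the $j$-th term of (\ref{eq:E2}), use
\[
\|\bP(v)-\bP(\xi_j)\|^2\le2\|\bP(v)-\bP(v')\|^2+2\|\bP(v')-\bP(\xi_j)\|^2
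\]
and average over $v'\in[(j-1)h,jh)$. By (\ref{eq:A}), the first part contributes at most $4Q_j$. The restriction of $\bP$ to $(-\infty,jh]$ depends only on $\xi_0,\dots,\xi_{j-1}$. We may therefore integrate out $\xi_j$ in the second part, which contributes at most $16\,\E Q_j$ in expectation. Each pair $(v',v)$ occurs in at most three of the $Q_j$, so $\sum_jQ_j\le\frac3h\int_0^{3h}\psi(l)^2dl\le9\bar\psi^2$. Thus $\E\,\mathcal E=\cO(\E\bar\psi^2)$, and (\ref{eq:psi}) completes the proof.\hfill$\blacksquare$

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{as:f}--\ref{as:X}, for every loss sequence, RSE satisfies
\[
\E\,\REs\le\cO\big(\alpha R^2+D^2u(T)\big).
\]
If it is run with $\mu=0$, then for every $\Pi\ge0$,
\[
\E\,\REd\le\cO\big(\alpha R(R+\Pi)+D^2T/\alpha\big).
\]
\end{theorem}
\textit{Proof:} For $\sigma\in[s_i,s_{i+1})$, we have
\begin{align}
f_\sigma(\by_i)&\stackrel{(a)}\le\hat f_\sigma(\tilde\by_i)+L\rho_i^2+L\|\bp_i-\bq_\sigma\|^2+DR\,\omega_i\notag\\
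&\stackrel{(b)}\le(1+\theta_i)\hat f_\sigma(\bp_i)-\theta_i\hat f_\sigma(\bp_{i-1})+3\Lambda\rho_i^2+L\|\bp_i-\bq_\sigma\|^2,\label{eq:step}
\end{align}
where $(a)$ uses $\|\by_i-\tilde\by_i\|\le\omega_iR$ and (\ref{eq:model}), and $(b)$ uses (\ref{eq:extra}) with $L_F=\mu\le L$. By (\ref{eq:Gamma}),
\begin{align*}
&\int_{s_i}^{s_{i+1}}\big[(1+\theta_i)\hat f_\sigma(\bp_i)-\theta_i\hat f_\sigma(\bp_{i-1})-\hat f_\sigma(\bz(\sigma))\big]d\sigma\\
&\qquad\le(1+\theta_i)\Gamma(s_i,s_{i+1})-\theta_i\big[\Gamma(s_{i-1},s_{i+1})-\Gamma(s_{i-1},s_i)\big].
\end{align*}
By Lemmas~\ref{lm:size} and \ref{lm:Gamma},
\[
3\Lambda\rho_i^2d_i=3\Lambda\theta_iM_i\|\bp_i-\bp_{i-1}\|^2\le6\Lambda h\,\theta_i\Gamma(s_{i-1},s_i)\le\frac{\theta_i}K\Gamma(s_{i-1},s_i).
\]
Integrating (\ref{eq:step}) and summing over $i$ therefore gives
\begin{align}
\int_W^T\big[f_\sigma(\by(\sigma))-\hat f_\sigma(\bz(\sigma))\big]d\sigma\le\sum_iY_i+L\,\mathcal E.\label{eq:excess}
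\end{align}
We fix $c_0\triangleq\min\{1/18,1/(3000c_1)\}$, so that $c_1L\le1/(3000Kh)$. By Lemmas~\ref{lm:stair} and \ref{lm:query}, the coefficient of $\E\,\Sigma$ is then nonpositive, and the expectation of (\ref{eq:excess}) is at most $\cO(D^2u(T))$.

By Jensen's inequality, $f_t(\bx_t)\le\int_t^{t+1}f_t(\by(\sigma))d\sigma$. The first $W$ slots add at most $WDR\le\alpha R^2$ to the regret, since $Dh\le R$. As $\hat f_t\le f_t$, it remains to bound
\[
\int_W^T\big[\hat f_\sigma(\bz(\sigma))-\hat f_\sigma(\bw_\sigma)\big]d\sigma
\]
for the benchmark $\{\bw_t\}$. For a static benchmark, (\ref{eq:btl}) telescopes to at most $\alpha R^2/2$.

If $\mu=0$, each frame consists of at most $W$ whole slots. Replacing $\bw_t$ by $\bw_{\tau_j}$ throughout frame $j$ costs at most $DW\Pi\le\alpha R\Pi$ in total. Summing (\ref{eq:btl}) with $\bw=\bw_{\tau_j}$ gives at most $\alpha R^2/2+\alpha R\Pi$. Finally, $u(T)\le T/\alpha$.\hfill$\blacksquare$

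\subsubsection{Bounding the Constraint Violation}

Individual decisions may leave $\cX$. However, the extrapolation on segment $i$ integrates to $M_i(\bp_i-\bp_{i-1})$, and $M_i$ grows slowly. The overshoots therefore nearly telescope.

\begin{theorem}\label{thm:viol}
For every realization of RSE, $\text{VO}^c(t)\le0$ for all $c\in\mathcal C$ and all $t\le T$.
\end{theorem}
\textit{Proof:} Write $g=g^c$. By Lemma~\ref{lm:size}, $g(\tilde\by_i)\ge g(\bp_i)-\epsilon/2$. Hence
\begin{align}
g(\by_i)\le(1-\omega_i)g(\tilde\by_i)-\omega_i\epsilon
&\le g(\tilde\by_i)-\omega_ig(\bp_i)-\frac{\omega_i\epsilon}2\notag\\
&\stackrel{(a)}\le\Big(\frac12+\theta_i\Big)g(\bp_i)-\theta_ig(\bp_{i-1}),\label{eq:gstep}
\end{align}
where $(a)$ follows from (\ref{eq:extra}), $\omega_i\epsilon/2=\frac32L_g\rho_i^2$, $\omega_i\le\frac12$, and $g(\bp_i)\le0$.

We claim that
\begin{align}
M_{i+1}\le M_i+d_i/2\quad\text{for }i\ge1.\label{eq:mass}
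\end{align}
This is trivial if $M_{i+1}=0$. Otherwise, segment $i$ lies inside $[0,u(T)]$, and segment $i+1$ is not longer in virtual time. Let $l$ be the virtual length of segment $i$ and $\bar A$ the mean of $A$ on it, so that $d_i=l\bar A$. The mean of $A$ on segment $i+1$ is at most $e^{\mu l}\bar A\le(1+2\mu l)\bar A$. Thus
\[
M_{i+1}\le\frac h4(1+2\mu l)\bar A\le\frac h4\bar A+\frac{d_i}4.
\]
The term $\frac h4\bar A$ equals $d_i/4$ if segment $i$ has level $0$, and $M_i$ otherwise. This proves (\ref{eq:mass}). By Lemma~\ref{lm:size}, we also have $M_1\le\frac12(W+\mu h(s_1-W))\le s_1$.

Since $\bp_{-1}=\bp_0=\bx'$, we have $\by(s)=\bx'$ for $s<s_1$, which settles the case $t\le s_1$. Otherwise, let $s_{i'}<t\le s_{i'+1}$, and cut segment $i'$ at time $t$. This decreases $d_{i'}$ and $M_{i'}$, so the bound on $M_1$ and (\ref{eq:mass}) for $i<i'$ remain valid. By Jensen's inequality and (\ref{eq:gstep}),
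\[
\text{VO}^c(t)\le(s_1-M_1)g(\bx')+\sum_{i=1}^{i'-1}\Big(\frac{d_i}2+M_i-M_{i+1}\Big)g(\bp_i)+\Big(\frac{d_{i'}}2+M_{i'}\Big)g(\bp_{i'}).
\]
All coefficients are nonnegative and all points lie in $\cX$.\hfill$\blacksquare$

\subsubsection{Bounding the Number of Update Periods}

\begin{theorem}\label{thm:periods}
RSE operates in the model of Section~\ref{sec:problem}, with a schedule that does not depend on the losses. Every realization uses $\cO\big((1+\Lambda u(T))\log^2T\big)$ periods and projections.
\end{theorem}
\textit{Proof:} At most $u(T)/S+2$ staircases meet $[0,u(T)]$, and each has $\cO(K^2)$ segments. There are at most $u(T)/h+1$ nonempty frames. So there are $\cO(K^2+Ku(T)/h)=\cO((1+\Lambda u(T))K^2)$ distinct event times. Each creates at most three period boundaries and $\cO(1)$ projections.

A period with more than one slot contains no event time, so its decision and query point are constant. To compute $\bx_t$ and $\bq_t$, we need the integral in (\ref{eq:z}) only between times $s<t$ of the form $s_i-1$, $\phi(\xi_j)-1$, or $\tau_j$. The slot containing such an $s$ is a period by itself, and it has ended by time $t$. Each required integral is thus a known linear combination of past query points and of aggregated gradients already received.\hfill$\blacksquare$

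\subsection{Discussion on the Performance Bounds}

For $\mu>0$ and $W=1$, we have $\alpha=\cO(\Lambda\log T)$ and $u(T)\le\mu^{-1}\log T$. For $\mu=0$, we have $\alpha=\Theta(\Lambda KW)$ and $u(T)\le T/\alpha$. Substituting into Theorems~\ref{thm:regret}--\ref{thm:periods} gives the following.

\begin{corollary}\label{cor:sc}
(Strongly convex losses) With $W=1$, RSE uses $\cO(\kappa\log^3T)$ periods, keeps $\text{VO}^c(t)\le0$ at all times, and has
\[
\E\,\REs\le\cO\big((D^2/\mu+\Lambda R^2)\log T\big).
\]
\end{corollary}

\begin{corollary}\label{cor:cvx}
(Convex losses) Let $c_2$ be large enough, $c_2^2K^2\le I\le T$, and $\mu=0$. Choose
\[
W=\left\lceil\max\left\{\frac{c_2KT}I,\ hD\sqrt{\frac{T}{R(R+\Pi)}}\right\}\right\rceil.
\]
Then RSE uses at most $I$ periods, keeps $\text{VO}^c(t)\le0$ at all times, and has
\[
\E\,\REd\le\cO\Big(D\sqrt{R(R+\Pi)T}+\Lambda R(R+\Pi)\frac{T\log^2T}I\Big).
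\]
\end{corollary}

\begin{remark}
Suppose $f_t$ is the average of the local losses of many agents. Each agent needs to report only the sum of its own gradients, once per period. Thus $\cO(\kappa\log^3T)$ communication rounds suffice for logarithmic regret, with no statistical assumption on the local losses.
\end{remark}

\begin{remark}
Feedback may be incomplete, as in \cite{Wang}. Suppose each gradient enters the sum independently with a known probability $\pi$, and divide the sum by $\pi$. Theorems~\ref{thm:regret}--\ref{thm:periods} then hold with $D/\pi$ in place of $D$. Lemmas~\ref{lm:leader}--\ref{lm:query} apply conditionally on the pattern of omissions. The only change is a linear error term in (\ref{eq:model}). It has mean zero, since it is evaluated at points that do not depend on whether the current gradient is omitted.
\end{remark}

\section{Lower Bounds on the Number of Updates}\label{sec:lower}

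For $\mu\in[0,\frac12]$, let $\mathcal F_\mu$ be the class of instances with $n=T$, $\cX_0=2\mathcal B$, the single constraint $g(\bx)=\|\bx\|^2-1$, and losses that satisfy Assumption~\ref{as:f} with $L=2$ and $D=5$. For this class, $\Lambda=\Theta(1)$, and $\kappa=\Theta(1/\mu)$ if $\mu>0$.

We give the decision maker much more power than RSE has. An \emph{$I$-update algorithm} is any randomized algorithm with decisions in $\cX_0$ that observes the whole function $f_t$ after slot $t$. We require only that, on every instance, its decision sequence has at most $I$ maximal constant runs in expectation. It may ignore the long-term constraint. Each hard loss sequence below is drawn at random, independently of the algorithm, so some fixed sequence is at least as hard.

\subsection{Losses with Harmonic Memory}

Fix an amplitude $\eta\in(0,1]$ and an integer $\lambda\ge1$. The horizon begins with $m$ blocks. Block $b$ consists of $N_b$ steps of $\lambda$ slots each, where $\lambda\sum_bN_b\le T$. It has its own coordinates $\be_{b,1},\dots,\be_{b,N_b}$, with orthogonal projector $\mathbf E_b$, and independent uniform signs $\varepsilon_{b,k}$. Define
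\[
\mathbf n_{b,j}\triangleq\sum_{k=1}^j\frac{\varepsilon_{b,k}\,\be_{b,k}}{j-k+1},\qquad
\bo_b\triangleq\frac\eta{2N_b}\sum_{j=1}^{N_b}\mathbf n_{b,j},\qquad
\mathbf c_b\triangleq\sum_{b'<b}\bo_{b'}.
\]
Throughout step $j$ of block $b$, the loss is
\begin{align}
f_t(\bx)=\frac12\|\mathbf E_b\bx\|^2-\eta\,\mathbf n_{b,j}^T\bx+\frac\mu2\|\bx-\mathbf c_b\|^2.\label{eq:hard}
\end{align}
Any remaining slots have loss $\frac\mu2\|\bx-\mathbf c_{m+1}\|^2$. Since $\|\mathbf n_{b,j}\|\le\sqrt2$, the instance belongs to $\mathcal F_\mu$ if $\mu=0$ or $\|\mathbf c_{m+1}\|\le1$.

The first lemma shows that one update can earn only $\cO(\eta^2\lambda)$, however it is timed.

\begin{lemma}\label{lm:learner}
Every $I$-update algorithm has expected total loss at least $-24\eta^2\lambda(I+m)$.
\end{lemma}
\textit{Proof:} Condition on the internal randomness of the algorithm, and drop the nonnegative terms with factor $\mu$. Split the constant runs at the block boundaries, which adds at most $m$ runs. Consider a run in block $b$ that starts at slot $s$ and lasts $\ell$ slots, and let $\by=\mathbf E_b\bx_s$. Call a coordinate of the block \emph{old} if its step began before slot $s$, and \emph{new} otherwise. Whether a run starts at $s$, and the vector $\by$, are determined by the losses before slot $s$. Given these losses, the new signs are independent and uniform. The length $\ell$ may depend on them.

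In slot $s+k$, the old part of $\mathbf n_{b,j}$ has squared norm at most
\[
\sum_{d>\lfloor k/\lambda\rfloor}d^{-2}\le\frac2{1+\lfloor k/\lambda\rfloor}\le\frac{2\lambda}{k+1}.
\]
Summed over the run, its inner product with $\by$ is at most $2\sqrt{2\lambda\ell}\,\|\by\|$.

The new coordinates contribute $\sum_j\chi_j\varepsilon_{b,j}y_j$, where $\chi_j\ge0$ is the total harmonic weight of coordinate $j$ during the run. These weights are nonincreasing in $j$, and
\[
\chi_j\le\sum_{k<\ell}\frac1{1+\lfloor k/\lambda\rfloor}\le\sum_{k<\ell}\sqrt{\frac\lambda{k+1}}\le2\sqrt{\lambda\ell}.
\]
Let $Z\|\by\|$ be the largest absolute partial sum of $\varepsilon_{b,j}y_j$ over all new coordinates of the block, with $Z=0$ if $\by=\mathbf 0$. Summation by parts bounds the new contribution by $2\sqrt{\lambda\ell}\,Z\|\by\|$. Hence, whatever $\ell$ is, the loss of the run is at least
\[
\frac\ell2\|\by\|^2-2\eta\sqrt{\lambda\ell}\,(\sqrt2+Z)\|\by\|\ge-2\eta^2\lambda(\sqrt2+Z)^2.
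\]
By Doob's inequality, $\E Z^2\le4$ conditionally on the past. So the conditional expected loss of the run is at least $-2(2+\sqrt2)^2\eta^2\lambda\ge-24\eta^2\lambda$. Summing over the slots at which a run starts completes the proof.\hfill$\blacksquare$

The benchmark earns a squared logarithm more in each block. Let $H_k$ be the $k$-th harmonic number, and let $\cH(N)\triangleq\frac1N\sum_{k\le N}H_k^2$. Since $\frac kNH_N\le H_k\le H_N$,
\begin{align}
\tfrac14\ln^2N\le\cH(N)\le(1+\ln N)^2.\label{eq:H}
\end{align}

\begin{lemma}\label{lm:bench}
We have $\|\bo_b\|^2=\eta^2\cH(N_b)/(4N_b)$. If $\mu\sum_{b'\le b}N_{b'}\le N_b$ for all $b$, the total loss of the fixed decision $\mathbf c_{m+1}$ is at most $-\frac14\eta^2\lambda\sum_b\cH(N_b)$. If $\mu=0$, the same bound holds for every sequence with $\mathbf E_b\bw_t=\bo_b$ in block $b$.
\end{lemma}
\textit{Proof:} Coordinate $k$ of $\sum_j\mathbf n_{b,j}$ is $\varepsilon_{b,k}H_{N_b-k+1}$, which gives the norm. The vectors $\bo_b$ are orthogonal. In both cases, the total loss therefore equals
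\[
\lambda\sum_b\Big(\frac{N_b}2-2N_b+\frac\mu2\sum_{b'\le b}N_{b'}\Big)\|\bo_b\|^2,
\]
which is at most $-\lambda\sum_bN_b\|\bo_b\|^2$.\hfill$\blacksquare$

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lbsc}
Let $0<\mu\le\frac12$ and $J=\lceil80(1+\mu I)^{1/3}\rceil$. For every $I$-update algorithm, some instance in $\mathcal F_\mu$ gives
\[
\E\,\REs\ge\lfloor\mu T4^{-J}\rfloor.
\]
\end{theorem}
\textit{Proof:} Let $\lambda=\lfloor\mu T4^{-J}\rfloor$. If $\lambda=0$, take $f_t=\frac\mu2\|\bx\|^2$. Otherwise, let $k_0=\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$ and $\eta^2=1/k_0$. For $j=J,\dots,2J-1$ in turn, use $k_0$ blocks of $2^j$ steps. Then $m=k_0J$, and the blocks occupy at most $\lambda k_04^J\le T$ slots. The condition of Lemma~\ref{lm:bench} holds, since $\mu k_02^{j+1}\le2^j$. Moreover,
\[
\|\mathbf c_{m+1}\|^2\le\sum_{j\ge J}\frac{(1+j)^2}{4\cdot2^j}\le1,
\]
so the benchmark is feasible. By (\ref{eq:H}), $\frac14\cH(N_b)\ge0.03J^2$ for every block. Lemmas~\ref{lm:learner} and \ref{lm:bench} give
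\[
\E\,\REs\ge\frac\lambda{k_0}\big(0.03k_0J^3-24I-24k_0J\big)\ge\lambda\big(0.03J^3-96\mu I-24J\big).
\]
The last factor is at least $1$ by the choice of $J$.\hfill$\blacksquare$

Combining Theorem~\ref{thm:lbsc} with Corollary~\ref{cor:sc} answers the question in the introduction.

\begin{corollary}\label{cor:main}
(Update complexity) Fix $\delta\in(0,\frac12]$. Let $T$ be large and $T^{-\delta/2}\le\mu\le\frac12$. On $\mathcal F_\mu$, RSE has expected regret $\cO(\kappa\log T)$ and no constraint violation with $\cO(\kappa\log^3T)$ periods. Every $I$-update algorithm whose expected regret is at most $T^{1-\delta}$ on all of $\mathcal F_\mu$ has $I=\Omega_\delta(\kappa\log^3T)$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lbsc} also has the right exponent for smaller budgets. For $2\le T'\le T$, group the slots into groups of $\lceil T/T'\rceil$, and run RSE on the average losses of the full groups. Play $\bx'$ in the remaining slots, or throughout if there are fewer than two full groups. This takes $\cO(\kappa\log^3T')$ periods, preserves Theorem~\ref{thm:viol}, and has expected regret $\cO(\kappa T\log T'/T')$. So, for $I\ge c_3\kappa$, the minimax regret on $\mathcal F_\mu$ lies between
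\[
\big\lfloor\mu Te^{-c_4(I/\kappa)^{1/3}}\big\rfloor\qquad\text{and}\qquad\cO\big(\kappa Te^{-c_5(I/\kappa)^{1/3}}+\kappa\log T\big).
\]
\end{remark}

The next theorem matches Corollary~\ref{cor:cvx}.

\begin{theorem}\label{thm:lbcvx}
Fix $\delta>0$. Let $T$ be large and $(1+\Pi)T^\delta\le I\le T^{1-\delta}$. For every $I$-update algorithm, some instance in $\mathcal F_0$ gives
\[
\E\,\REd=\Omega_\delta\Big(\sqrt{T(1+\Pi)}+(1+\Pi)\frac{T\log^2T}I\Big).
\]
\end{theorem}
\textit{Proof:} Let $p=\lfloor\Pi/2\rfloor+1$, so that $(1+\Pi)/3\le p\le1+\Pi$. A sequence in $\mathcal B$ with $p$ constant pieces has path length at most $\Pi$.

The first term is the usual bound \cite{ZLZ}. For $f_t(\bx)=-\varepsilon_t\be_t^T\bx$ with independent signs, the algorithm has expected loss $0$. A benchmark with $p$ pieces has loss $-p\sqrt{\lfloor T/p\rfloor}$.

For the second term, let $N=\lfloor T^{\delta/2}\rfloor$ and $m'=\lceil400I/(p\cH(N))\rceil$. For large $T$, (\ref{eq:H}) gives
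\[
N\le m'\le\frac{800I}{p\cH(N)}\le\frac Ip.
\]
Use $m=pm'\le I$ blocks of $N$ steps, with $\lambda=\lfloor T/(mN)\rfloor\ge1$ and $\eta^2=4N/(m'\cH(N))\le1$. Divide the blocks into $p$ consecutive groups of $m'$. On each group, let $\bw_t$ be the sum of its vectors $\bo_b$, which has norm $1$. Since $24(I+m)\le48I\le m\cH(N)/8$, Lemmas~\ref{lm:learner} and \ref{lm:bench} give
\[
\E\,\REd\ge\frac{\eta^2\lambda m\cH(N)}8=\frac{pN\lambda}2\ge\frac T{4m'}\ge\frac{pT\cH(N)}{3200I}.
\]
By (\ref{eq:H}), $\cH(N)=\Omega_\delta(\log^2T)$.\hfill$\blacksquare$

\subsection{Necessity of Randomization and of Long-Term Constraints}\label{sec:necessary}

Part 1 of the next theorem is the standard argument for fixed schedules, as in \cite{CYLK,SK,QW}. We repeat it because our decisions may leave the benchmark set.

\begin{theorem}\label{thm:nec}
Let $I$ be a positive integer with $4I<T$, and let $\Delta\triangleq T\min\{I^{-1/2},(\mu I)^{-1}\}$.
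\begin{enumerate}
\item If the schedule of $I$ periods is fixed, every algorithm has $\E\,\REs=\Omega(\Delta)$ on some instance in $\mathcal F_\mu$.
\item One can add linear constraints to $\mathcal F_\mu$, keeping $\Lambda=\cO(1)$, such that the following holds with $\bar g\triangleq\max_cg^c$. For every $I$-update algorithm, some loss sequence gives
\[
\E\Big\{\REs+\sum_t\bar g(\bx_t)\Big\}=\Omega(\Delta).
\]
\end{enumerate}
\end{theorem}
\textit{Proof:} 1) In period $i$, of length $T_i$, let $f_t(\bx)=\frac\mu2\|\bx\|^2-\varepsilon_i\be_i^T\bx$ with an independent sign $\varepsilon_i$. The expected loss of the algorithm is nonnegative. The benchmark of norm $\zeta$ in the direction of $\sum_iT_i\varepsilon_i\be_i$ has loss at most $\mu T\zeta^2/2-\zeta T/\sqrt I$. Take $\zeta=\min\{1,1/(\mu\sqrt I)\}$.

2) Let $m=4I$ and $\zeta=\min\{m^{-1/2},(8\mu m)^{-1}\}$. Writing $x^{(j)}$ for the coordinates of $\bx$, add the constraints
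\[
x^{(0)}\le0,\qquad x^{(0)}\pm x^{(j)}-\zeta\le0,\quad j=1,\dots,m.
\]
Assumptions~\ref{as:g} and \ref{as:X} hold with $\bx'=-\be_0/2$, $\epsilon=\frac12$, $\beta=4$, $L_g=2$, and $r=1$. Split the horizon into $m$ blocks of at least $\lfloor T/m\rfloor$ slots. In block $j$, with an independent sign $\varepsilon_j$, let
\[
f_t(\bx)=\frac\mu2\|\bx\|^2+\zeta-x^{(0)}-\varepsilon_jx^{(j)}.
\]
Then $f_t(\bx)+\bar g(\bx)\ge\max\{0,\zeta-\varepsilon_jx^{(j)}\}$. The first decision of block $j$ has $\varepsilon_jx^{(j)}\le0$ with probability at least $\frac12$. In expectation, at most $I$ blocks contain a change of decision. Hence
\[
\E\sum_t\big[f_t(\bx_t)+\bar g(\bx_t)\big]\ge\Big(\frac m2-I\Big)\lfloor T/m\rfloor\,\zeta\ge\frac{T\zeta}8.
\]
The point $\zeta\sum_j\varepsilon_j\be_j$ lies in $\cX$, and its total loss is $\mu Tm\zeta^2/2\le T\zeta/16$.\hfill$\blacksquare$

For fixed $\mu>0$, part 2 shows that enforcing these constraints at every slot requires $\Omega(T/\log T)$ updates for logarithmic regret. By Corollary~\ref{cor:sc}, keeping all of their running sums nonpositive requires only $\cO(\log^3T)$. Part 2 also shows that our two added assumptions are needed. Taking $\cX_0=\cX$ removes the margin $r$ and forces $\bar g(\bx_t)\le0$. Taking $\bar g$ as the single long-term constraint removes only its smoothness and forces $\sum_t\bar g(\bx_t)\le0$. In both cases the regret is $\Omega(\Delta)$.

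\begin{remark}
With feedback only at the ends of periods, Corollary~\ref{cor:sc} cannot hold with high probability. Take $4I$ disjoint windows of $\lambda=\lfloor T/(4I)\rfloor$ slots. Let $f_t(\bx)=\frac12\|\bx\|^2$, and subtract $\varepsilon x^{(1)}$ in one random window, with a random sign $\varepsilon$. Consider an algorithm with at most $I$ periods. By comparison with its run on the unperturbed losses, with probability at least $\frac34$ it holds one decision, chosen independently of $\varepsilon$, through that window. Its total loss is thus nonnegative with probability at least $\frac38$, while the benchmark has loss $-\lambda^2/(2T)$. Any algorithm with logarithmic expected regret and polylogarithmically many periods must offset such outcomes with outcomes of negative regret.
\end{remark}

\section{Application to Massive MIMO Precoding}\label{sec:mimo}

In the multiple-input multiple-output (MIMO) virtualization problem of \cite{Wang}, a base station chooses a precoder $\mathbf V$. Its loss is $f_t(\mathbf V)=\|\mathbf H_t\mathbf V-\mathbf D_t\|_F^2$, where the channel satisfies $\|\mathbf H_t\|_F\le B$ and the demand of the service providers satisfies $\|\mathbf D_t\|_F\le B\sqrt{P_{\max}}$. The short-term constraint is $\|\mathbf V\|_F^2\le P_{\max}$, and the long-term constraint function is $g(\mathbf V)=\|\mathbf V\|_F^2-\bar P$, with $0<\bar P<P_{\max}$.

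We view $\mathbf V$ as a real vector and take $\bx'=\mathbf0$. Assumptions~\ref{as:f}--\ref{as:X} hold with $L=2B^2$, $D=4B^2\sqrt{P_{\max}}$, $\beta=R=2\sqrt{P_{\max}}$, $L_g=2$, $\epsilon=\bar P$, and $r=\sqrt{P_{\max}}-\sqrt{\bar P}$. Therefore
\[
\Lambda=B^2\Big(2+\frac4{1-\sqrt{\bar P/P_{\max}}}+\frac{24P_{\max}}{\bar P}\Big).
\]
For the $3$~dB gap between peak and average power used in \cite{Wang}, this is $\cO(B^2)$. The projection in (\ref{eq:z}) is a rescaling, so every step of RSE is in closed form.

With more antennas than users, $\mathbf H_t$ has a null space and $f_t$ is not strongly convex. We therefore apply Corollary~\ref{cor:cvx}. It gives expected static regret $\cO(B^2P_{\max}\sqrt T)$ from $\cO(\sqrt T\log^2T)$ precoder updates. If a power price $\frac\mu2\|\mathbf V\|_F^2$ with $0<\mu\le B^2$ is added to the loss, Corollary~\ref{cor:sc} gives logarithmic expected regret from $\cO((B^2/\mu)\log^3T)$ updates. In both cases, the running average of the transmit power never exceeds $\bar P$.

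\section{Conclusions}\label{sec:concl}

We have determined how many update periods constrained OCO needs when the decision maker designs the schedule. The answer is $\Theta(\kappa\log^3T)$ for smooth and strongly convex losses, and $\Theta(\sqrt T\log^2T)$ for smooth convex losses. A schedule drawn in advance, with one aggregated gradient per period, attains both rates without accumulated constraint violation. Full per-slot information and adaptive update times do not improve them. A fixed schedule, or per-slot enforcement of the constraints, raises both to nearly $T$.

Our absolute constants are large, so the results concern orders of growth. It remains open whether the same rates hold when gradients can be evaluated only at the implemented decision, and whether the exponents of the logarithms are smaller in a fixed dimension.

\begin{thebibliography}{99}

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

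\bibitem{HAK}
E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, pp. 169--192, 2007.

\bibitem{Wang}
J.~Wang, M.~Dong, B.~Liang, and G.~Boudreau, ``Periodic updates for constrained OCO with application to large-scale multi-antenna systems,'' arXiv:2103.02124, 2021.

\bibitem{SK}
U.~Sherman and T.~Koren, ``Lazy OCO: Online convex optimization on a switching budget,'' in \emph{Proc. COLT}, 2021. Corrected version: arXiv:2102.03803, 2023.

\bibitem{AKST1}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta, ``Differentially private and lazy online convex optimization,'' in \emph{Proc. COLT}, 2023.

\bibitem{QW}
M.~Qiao and K.~Wu, ``Adversarially batched online learning,'' arXiv:2611.17500, 2026.

\bibitem{AKST2}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta, ``Improved differentially private and lazy online convex optimization,'' arXiv:2312.11534, 2023.

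\bibitem{MJY}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp. 2503--2528, 2012.

\bibitem{YN}
H.~Yu and M.~J. Neely, ``A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol.~21, pp. 1--24, 2020.

\bibitem{HA}
S.~Hutchinson and M.~Alizadeh, ``Constrained online convex optimization with Polyak feasibility steps,'' arXiv:2502.13112, 2025.

\bibitem{CYLK}
L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi, ``Minimax regret of switching-constrained online convex optimization: No phase transition,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Dekel}
O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao, ``Optimal distributed online prediction using mini-batches,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp. 165--202, 2012.

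\bibitem{KV}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, pp. 291--307, 2005.

\bibitem{AHM}
O.~Anava, E.~Hazan, and S.~Mannor, ``Online learning for adversaries with memory: Price of past mistakes,'' in \emph{Proc. NIPS}, 2015.

\bibitem{MI}
N.~Mhaisen and G.~Iosifidis, ``Dynamic regret in online convex optimization with indicator switching costs,'' arXiv:2609.30556, 2026.

\bibitem{MW}
M.~Maxwell and M.~Woodroofe, ``Central limit theorems for additive functionals of Markov chains,'' \emph{Ann. Probab.}, vol.~28, pp. 713--724, 2000.

\bibitem{PU}
M.~Peligrad and S.~Utev, ``A new maximal inequality and invariance principle for stationary sequences,'' \emph{Ann. Probab.}, vol.~33, pp. 798--815, 2005.

\bibitem{Drucker}
A.~Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.

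\bibitem{QV}
M.~Qiao and G.~Valiant, ``A theory of selective prediction,'' in \emph{Proc. COLT}, 2019.

\bibitem{ZLZ}
L.~Zhang, S.~Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{Proc. NeurIPS}, 2018.

\end{thebibliography}

\end{document}
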